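# Optimal estimates of the trace distance between a Gaussian state and the separable states, and applications to entanglement testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance matrix of a bosonic Gaussian state decides whether the state is entangled. Does it also tell us how well the state can be distinguished from every separable state? The competitors here may be non-Gaussian and may have infinite energy, so perturbation bounds between Gaussian states do not apply. We prove that the answer is yes. Up to universal constants, the trace distance from a Gaussian state to the set of all separable states is the value of an explicit semidefinite program on its covariance matrix, truncated at one. The constants do not depend on the number of modes, the number of parties, the energy or the purity. In particular, a Gaussian state that is $\varepsilon$-close to some separable state is $O(\varepsilon)$-close to a separable Gaussian state. The same holds for Hillery's nonclassical distance. As applications, we determine the number of copies needed to certify the entanglement of any given Gaussian state, and the diamond distance from a noisy Gaussian channel to the entanglement-breaking channels, both up to universal constants.

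***Introduction.***— Experiments on Gaussian states measure first and second moments, whereas operational statements are made in trace distance. Bittel, Mele, Mele, Tirone and Lami [1] showed that an error $\varepsilon$ in the moments of a Gaussian state causes an error of order $\varepsilon$, rather than $\sqrt\varepsilon$, in trace distance. They proposed property testing as a next step.

The property most often tested in quantum optics is entanglement. Its qualitative theory is complete: a Gaussian state is separable exactly when its covariance matrix dominates a direct sum of local covariance matrices [2,3]. If this condition fails, a quadratic witness detects the failure. Hyllus and Eisert [4] pointed out that such a detection should be read as the statement that a trace-norm ball around the state contains no separable state. The radius of that ball is the subject of this work.

**Problem 1 (Informal version).** *The covariance matrix of a Gaussian state violates the separability criterion. How far is the state from being separable?*

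The answer is the best bias with which one measurement distinguishes the state from all separable states at once. The difficulty is that a nearby separable state need not have nearby moments, or any moments at all. Truncating the energy introduces dependence on the number of modes and on the cutoff.

**Problem 2 (Formal version of Problem 1).** *Given a Gaussian state $\rho$, determine*
$$\inf_{\sigma\in\mathrm{SEP}}\tfrac12\|\rho-\sigma\|_1$$
*from its covariance matrix, up to universal constants. Decide whether a non-Gaussian $\sigma$ can be much closer to $\rho$ than every Gaussian $\sigma$.*

We solve this problem for any number of parties. The distance is governed by the best signal-to-noise ratio of a quadratic witness, and non-Gaussian competitors gain at most a constant factor. The proof also applies when the separable states are replaced by the mixtures of coherent states. It therefore determines, up to constants, the nonclassical distance [5,6] of every multimode Gaussian state.

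***Prior work.***— The bounds of [1,7,8] compare two Gaussian states. They can bound the distance to the separable set from above, but not from below. A moment-based lower bound for general states appears in [9]. It is quadratic in the covariance error and requires a bound on the second moment of the energy of both states. The Gaussian de Finetti theorem [10] gives the upper bound $n/t$ for $t$-extendible $n$-mode states, and was shown there to be tight for two modes.

Marian and Marian [11] conjectured that the closest separable state in fidelity is Gaussian for symmetric two-mode Gaussian states. For bipartite Gaussian states, Gaussian optimality has recently been obtained for the entanglement of formation [12] and for the closest separable state in fidelity [13]. A related qualitative rigidity theorem is in [14]. The fidelity result is the closest to ours. However, the squared fidelity $F$ only places the trace distance between $1-\sqrt F$ and $\sqrt{1-F}$. It turns an $\varepsilon$-close separable state into a $\sqrt{2\varepsilon}$-close Gaussian one. We remove the square root, identify the distance itself, and allow arbitrarily many parties. We do not use [11–14].

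Our upper bound combines the derivative of a Gaussian state [1], an inverse-covariance weighting as in [7], and the Gaussian symmetric logarithmic derivative [15]. The main contribution is the lower bound.

***Notation.***— We follow the conventions of [1,2]. The $2n$ quadratures obey $[\hat{\mathbf R},\hat{\mathbf R}^\intercal]=i\Omega$, covariance matrices obey $V+i\Omega\ge0$, and the vacuum has $V=I$. The Gaussian state with moments $(V,\mathbf m)$ is $\rho(V,\mathbf m)$. Schatten norms are written $\|\cdot\|_p$.

The modes are divided among $k$ parties, and $Z_{jj},\Omega_j$ denote the diagonal blocks of party $j$. Let SEP and CL be the trace-norm closed convex hulls of the pure product states and of the coherent states, respectively. The *free set* $\mathcal F$ is either of these. Its Gaussian members are those with covariance matrix in the closed convex set
$$\mathcal V=\begin{cases}\{W:\ W\ge\gamma_1\oplus\dots\oplus\gamma_k\text{ for some }\gamma_j+i\Omega_j\ge0\},&\mathcal F=\mathrm{SEP},\\ \{W:\ W\ge I\},&\mathcal F=\mathrm{CL}.\end{cases}$$

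For real symmetric $Z$ and $X$, define
$$v_V(Z)^2=\operatorname{Tr}[ZVZV+Z\Omega Z\Omega],$$
$$\|Z\|_V^*=\max\big\{\|V^{1/2}ZV^{1/2}\|_\infty,\ v_V(Z)\big\},\qquad \|X\|_V=\max_{\|Z\|_V^*\le1}\operatorname{Tr}[ZX].\tag{1}$$
Here $v_V(Z)^2$ is twice the variance of $\hat{\mathbf R}^\intercal Z\hat{\mathbf R}$ in $\rho(V,0)$. The *violation* of a witness $Z\ge0$ is
$$g(Z)=\inf_{W\in\mathcal V}\operatorname{Tr}[Z(W-V)].$$
It equals $\sum_j\|Z_{jj}^{1/2}\Omega_jZ_{jj}^{1/2}\|_1-\operatorname{Tr}[ZV]$ for SEP [4], and $\operatorname{Tr}[Z(I-V)]$ for CL. The central quantity is
$$\Delta(V)=\min_{W\in\mathcal V}\|W-V\|_V=\max\{g(Z):\ Z\ge0,\ \|Z\|_V^*\le1\}.\tag{2}$$
The two expressions agree by the minimax theorem. They are the value of a semidefinite program of size polynomial in $n$; see Eq. (S4) in the Supplemental Material (SM).

***Tight two-sided bound.***— The main result is the following.

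**Theorem 3 (Trace distance from a Gaussian state to the free states).** *There is a universal constant $c>0$ such that, for every $n$, every partition of the modes, both choices of $\mathcal F$, and every Gaussian state $\rho=\rho(V,\mathbf m)$,*
$$c\min\{1,\Delta(V)\}\ \le\ \inf_{\sigma\in\mathcal F}\tfrac12\|\rho-\sigma\|_1\ \le\ \inf_{W\in\mathcal V}\tfrac12\|\rho-\rho(W,\mathbf m)\|_1\ \le\ 10\min\{1,\Delta(V)\}.$$

The proof is in Sections II and III of the SM. The minimiser in (2) supplies a free Gaussian state that is closest up to a constant factor among all free states.

We can also say how much of this distance is visible to standard optical measurements. Put
$$\Delta_2(V)=\min_{W\in\mathcal V}\|V^{-1/2}(W-V)V^{-1/2}\|_2 .$$

**Theorem 4 (Distance under Gaussian measurements).** *For every Gaussian state $\rho=\rho(V,\mathbf m)$ there is a measurement $\mathcal M$, consisting of local Gaussian unitaries followed by heterodyne detection, whose outcome distributions satisfy*
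$$\inf_{\sigma\in\mathcal F}\mathrm{TV}\big(\mathcal M(\rho),\mathcal M(\sigma)\big)\ge c\min\{1,\Delta_2(V)\}.$$
*Conversely, there is a Gaussian $\sigma\in\mathcal F$ for which the total variation distance is at most $\frac32\Delta_2(V)$ under every measurement with non-negative Wigner functions.*

If $\nu$ is the smallest symplectic eigenvalue of $V$, then
$$\Delta_2/\sqrt2\ \le\ \Delta\ \le\ \min\big\{\sqrt{2n},\,(1-\nu^{-2})^{-1/2}\big\}\,\Delta_2.\tag{3}$$
So when $\nu$ is bounded away from $1$, a local Gaussian measurement achieves a constant fraction of the optimal bias, however many modes there are. Theorem 4 and Eq. (3) are proved in Section IV of the SM.

***Application to entanglement testing.***— Since the constants are independent of $n$, the theorems can be applied to many copies at once.

**Problem 5 (Certification).** *Given a Gaussian state $\rho\notin\mathcal F$, find a test on $N$ copies that accepts $\rho^{\otimes N}$ with probability at least $2/3$, and accepts $\sigma^{\otimes N}$ with probability at most $1/3$ for every $\sigma\in\mathcal F$.*

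**Theorem 6 (Instance-optimal sample complexity).** *The least $N$ in Problem 5 is*
$$\Theta\left(1+\inf_{Z\ge0,\ g(Z)>0}\max\left\{\frac{\|V^{1/2}ZV^{1/2}\|_\infty}{g(Z)},\ \frac{v_V(Z)^2}{g(Z)^2}\right\}\right).$$
*For measurements with non-negative Wigner functions it is $\Theta(1+\Delta_2(V)^{-2})$, and local Gaussian measurements achieve this.*

For an unknown Gaussian state, one can first learn it to trace distance $\varepsilon$ from $O(n^2/\varepsilon^2)$ copies [17] and then solve (2). This estimates its distance to $\mathcal F$ up to a constant factor and an additive error $\varepsilon$.

***Application to Gaussian channels.***— A quantum memory or link is benchmarked against measure-and-prepare devices, that is, against the set EB of entanglement-breaking channels. Let $\Phi_{K,Y}$ be the Gaussian channel $V\mapsto KVK^\intercal+Y$. Here $Y+i\omega\ge0$, with $\omega=\Omega-K\Omega K^\intercal$. The channel is entanglement breaking exactly when $Y$ belongs to [18]
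$$\mathcal V_K=\{Y_1+Y_2:\ Y_1+i\Omega\ge0,\ Y_2+iK\Omega K^\intercal\ge0\}.$$
Define $\|\cdot\|_{Y,\omega}$ by (1) with $(Y,\omega)$ in place of $(V,\Omega)$. Put $\Delta(K,Y)=\min_{Y'\in\mathcal V_K}\|Y'-Y\|_{Y,\omega}$.

**Theorem 7 (Diamond distance to the entanglement-breaking channels).** *If $Y>0$, then*
$$c\min\{1,\Delta(K,Y)\}\le\inf_{\Psi\in\mathrm{EB}}\tfrac12\|\Phi_{K,Y}-\Psi\|_\diamond\le\inf_{Y'\in\mathcal V_K}\tfrac12\|\Phi_{K,Y}-\Phi_{K,Y'}\|_\diamond\le10\min\{1,\Delta(K,Y)\}.$$

For example, take $m$ parallel thermal attenuators with transmissivity $\eta<1$, each adding $\bar n<\eta$ noise photons to the output. Then
$$\Delta(K,Y)=(\eta-\bar n)\min\left\{\frac{4m}{1-\eta+2\bar n},\ \sqrt{\frac{2m}{\bar n(1-\eta+\bar n)}}\right\}.\tag{4}$$
Both terms in (1) are therefore needed. The case $\bar n=0$ also shows that the factor $\sqrt n$ in (3) is necessary, and that the de Finetti bound $n/t$ of [10] is optimal jointly in $n$ and $t$. Theorems 6 and 7 and these claims are proved in Section V of the SM.

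***Discussion and conclusions.***— The covariance-matrix criteria for separability and classicality are linearly stable in trace distance, uniformly in the size of the system. Up to constants, quadratic witnesses determine the distance of a Gaussian state from these sets, although the optimal test need not be quadratic.

Our proof gives $c=10^{-11}$. We have not optimised this value, and it is far too small for direct numerical use. Finding the best constant remains open. We also do not claim that the closest free state in trace distance is exactly Gaussian. A further question is to determine the distance under general LOCC measurements, which lies between the quantities in Theorems 3 and 4.

**References**

[1] L. Bittel, F. A. Mele, A. A. Mele, S. Tirone and L. Lami, Quantum **9**, 1769 (2025), arXiv:2411.02368.
[2] A. Serafini, *Quantum Continuous Variables* (CRC Press, 2017).
[3] R. F. Werner and M. M. Wolf, Phys. Rev. Lett. **86**, 3658 (2001).
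[4] P. Hyllus and J. Eisert, New J. Phys. **8**, 51 (2006).
[5] M. Hillery, Phys. Rev. A **35**, 725 (1987).
[6] R. Nair, arXiv:1701.07688.
[7] L. Bittel, F. A. Mele, J. Eisert and A. A. Mele, arXiv:2508.14979.
[8] S. Chen, F. A. Mele, M. Fanizza, A. Li, Z. Mann, H.-Y. Huang, Y. Chen and J. Preskill, arXiv:2603.18136.
[9] F. A. Mele, S. F. E. Oliviero, V. Upreti and U. Chabaud, arXiv:2504.19319.
[10] L. Lami, S. Khatri, G. Adesso and M. M. Wilde, Phys. Rev. Lett. **123**, 050501 (2019).
[11] P. Marian and T. A. Marian, arXiv:0705.1138.
[12] G. Adesso, arXiv:2608.01909; Y. Gao and G. Adesso, arXiv:2611.22915.
[13] Y. Gao and G. Adesso, arXiv:2611.33955.
[14] E. Shchukin and P. van Loock, arXiv:2609.36336.
[15] A. Monras, arXiv:1303.3682; Z. Jiang, Phys. Rev. A **89**, 032128 (2014).
[16] L. Devroye, A. Mehrabian and T. Reddad, arXiv:1810.08693.
[17] S. Chen, M. Fanizza, F. Girardi, L. Lami, F. A. Mele, M. Walter and F. Witteveen, arXiv:2607.11847.
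[18] A. S. Holevo, Probl. Inf. Transm. **44**, 171 (2008).
[19] S. L. Braunstein and H. J. Kimble, Phys. Rev. Lett. **80**, 869 (1998); G. Giedke and J. I. Cirac, Phys. Rev. A **66**, 032316 (2002).
[20] G. B. Folland, *Harmonic Analysis in Phase Space* (Princeton University Press, 1989).

***Technical tools.***— A quadratic witness is unbounded, so its violation does not by itself bound a trace distance. We replace it by a holomorphic family of operators. In suitable local coordinates, with $Z$ the optimal witness, set
$$M_\lambda(\zeta)=\ :\!e^{-\lambda\hat{\mathbf R}^\intercal Z^2\hat{\mathbf R}}\big(1-e^{-\lambda\zeta\,\hat{\mathbf R}^\intercal Z\hat{\mathbf R}}\big)\!:\,,$$
where the colons denote normal ordering.

At $\zeta=1$ this operator is a witness for $\rho$, but its norm can grow with $n$. For imaginary $\zeta$ its norm is bounded by a universal constant, but it is not a witness. The two regimes are linked by an inequality that holds for every free state $\sigma$:
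$$|\operatorname{Tr}[\sigma M_\lambda(\zeta)]|\le75\operatorname{Tr}[\sigma M_{\lambda/2}(1)].$$
Thus the whole family is controlled by the very quantity that we want to estimate. The maximum principle then gives a linear bound, with no logarithmic loss.

---

# Supplemental Material

Section I collects standard facts. Sections II and III prove the upper and lower bounds of Theorem 3. Section IV treats Gaussian measurements, and Section V the applications.

## I. Preliminaries on continuous variable systems

Both free sets are invariant under displacements, so we set first moments to zero and write $\rho(V)$. The Gaussian noise channel $\rho(V)\mapsto\rho(V+sI)$ is a mixture of displacements, and therefore preserves $\mathcal F$.

We use two results of [1]. First, $V\mapsto\rho(V)$ is continuously differentiable in trace norm on the positive definite matrices. We write $\partial_X\rho(V)$ for its derivative in the direction $X$. Second, the variance of $\hat{\mathbf R}^\intercal Z\hat{\mathbf R}$ in $\rho(V)$ is $v_V(Z)^2/2$. Note that $v_V(Z)=\|\sqrt{V-i\Omega}\,Z\sqrt{V+i\Omega}\|_2$ is a Euclidean seminorm.

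The Wigner function $w(r)\propto(\det V)^{-1/2}e^{-r^\intercal V^{-1}r}$ of $\rho(V)$ satisfies
$$\partial_Xw=\tfrac14\nabla^\intercal X\nabla w=\big(r^\intercal V^{-1}XV^{-1}r-\tfrac12\operatorname{Tr}[V^{-1}X]\big)w.\tag{S1}$$
Left and right multiplication by $\hat{\mathbf R}$ act on Weyl symbols as $r+\frac i2\Omega\nabla$ and $r-\frac i2\Omega\nabla$, respectively [20].

Write $\hat{\mathbf R}=u\hat a+\bar u\hat a^\dagger$, where $u=\bigoplus(1,-i)^\intercal/\sqrt2$ is a $2n\times n$ isometry. Since $\Omega u=-iu$, every matrix $T$ satisfies
$$u^\dagger[T,\Omega]\bar u=2i\,u^\dagger T\bar u.\tag{S2}$$
We label a coherent state either by its amplitude $\alpha\in\mathbb C^n$ or by its mean $r=u\alpha+\bar u\bar\alpha$. For complex symmetric $B$ with $\|B\|_\infty<1$,
$$\big\|e^{-\frac12\sum_{ij}B_{ij}\hat a_i^\dagger\hat a_j^\dagger}|0\rangle\big\|=\det(I-B^\dagger B)^{-1/4}.\tag{S3}$$
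Finally, $J:|\alpha\rangle\mapsto|\alpha/\sqrt2\rangle\otimes|\alpha/\sqrt2\rangle$ is the balanced beam-splitter isometry. It is a tensor product over the modes.

## II. Proof of the upper bound

**Lemma S1 (Properties of the local norm).** *Let $V$ be a covariance matrix.*

*(a) $\|V^{-1/2}XV^{-1/2}\|_2\le\sqrt2\,\|X\|_V$.*

*(b) $\|ZVZ\|_V^*\le2(\|Z\|_V^*)^2$.*

*(c) If $W$ is a covariance matrix with $\|W-V\|_V\le1/10$, then $\frac12\|Z\|_V^*\le\|Z\|_W^*\le2\|Z\|_V^*$ for all $Z$. The same holds for the dual norms.*

*Proof.* Put $\tilde Z=V^{1/2}ZV^{1/2}$ and $\tilde\Omega=V^{-1/2}\Omega V^{-1/2}$. The uncertainty relation gives $\|\tilde\Omega\|_\infty\le1$. Hence
$$v_V(Z)^2=\operatorname{Tr}[\tilde Z^2+\tilde Z\tilde\Omega\tilde Z\tilde\Omega]\le2\|\tilde Z\|_2^2,$$
and (a) follows by duality.

In a real eigenbasis of $\tilde Z$, with eigenvalues $z_i$,
$$v_V(Z)^2=\sum_iz_i^2\Big(1-\sum_j\tilde\Omega_{ij}^2\Big)+\frac12\sum_{i,j}\tilde\Omega_{ij}^2(z_i-z_j)^2 .$$
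Every term is non-negative. Replacing $Z$ by $ZVZ$ replaces $z_i$ by $z_i^2$, which multiplies each term by at most $4\|\tilde Z\|_\infty^2$. This proves (b).

For (c), let $X=W-V$ and $x=\|X\|_V$. By (a), $(1-\sqrt2x)V\le W\le(1+\sqrt2x)V$. So the operator-norm term in (1) changes by a factor between $1-\sqrt2x$ and $1+\sqrt2x$. By (a) and (b),
$$|v_W(Z)^2-v_V(Z)^2|=|2\operatorname{Tr}[ZVZX]+\operatorname{Tr}[ZXZX]|\le(4x+2x^2)(\|Z\|_V^*)^2 .$$
Since $4x+2x^2\le0.42$, the claim follows. ∎

**Proposition S2 (Upper bound).** *For all covariance matrices $V$ and $W$,*
$$\tfrac12\|\rho(V)-\rho(W)\|_1\le10\|W-V\|_V .$$

*Proof.* Consider the compact sets
$$\mathcal B_1=\{\pm xx^\intercal:\ x^\intercal V^{-1}x=1\},\qquad\mathcal B_2=\{VZV+\Omega Z\Omega:\ v_V(Z)\le1\}.$$
Their support functions are the two terms in $\|\cdot\|_V^*$. The unit ball of $\|\cdot\|_V$ is therefore the convex hull of $\mathcal B_1\cup\mathcal B_2$. We bound the derivative of $\rho=\rho(V)$ on each set.

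Let $X=xx^\intercal\in\mathcal B_1$ and $\hat\ell=x^\intercal V^{-1}\hat{\mathbf R}$. Equation (S1) gives $\partial_X\rho=\frac14\{\hat\ell,\{\hat\ell,\rho\}\}-\frac12\rho$. Since $\langle\hat\ell^2\rangle=1/2$ and $\langle\hat\ell^4\rangle=3/4$, Hölder's inequality gives $\|\partial_X\rho\|_1\le(3+\sqrt3)/4$.

Let $X=VZV+\Omega Z\Omega\in\mathcal B_2$ and $\hat Z=\hat{\mathbf R}^\intercal Z\hat{\mathbf R}$. The Wigner function of $\frac12\{\hat Z,\rho\}$ is $(r^\intercal Zr+\frac14\nabla^\intercal\Omega Z\Omega\nabla)w$. Comparing with (S1) gives the identity of [15],
$$\partial_X\rho=\tfrac12\{\hat Z-\langle\hat Z\rangle,\rho\}.$$
Hence $\|\partial_X\rho\|_1\le v_V(Z)/\sqrt2\le1$.

By linearity, $\|\partial_X\rho(V)\|_1\le2\|X\|_V$ for all $X$. Now take $X=W-V$. If $\|X\|_V>1/10$, the claim is trivial. Otherwise, Lemma S1(c) gives
$$\|\rho(W)-\rho(V)\|_1\le\int_0^12\|X\|_{V+\alpha X}\,d\alpha\le4\|X\|_V .\qquad∎$$

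This proves the last inequality of Theorem 3. The middle one holds because $\rho(W)\in\mathcal F$ for $W\in\mathcal V$. The description of the unit ball also gives
$$\Delta(V)=\min\big\{\|V^{-1/2}XV^{-1/2}\|_1+v_V(Z):\ V+X+VZV+\Omega Z\Omega\in\mathcal V\big\},\tag{S4}$$
where $X$ and $Z$ range over real symmetric matrices. This is a semidefinite program with $O(n^2)$ variables.

## III. Proof of the lower bound

Subsection A puts the optimal witness in normal form, and Subsection B constructs the test operators. Subsections C and D evaluate them on free states and on the Gaussian state. Subsection E combines the estimates.

### A. Normal form of the optimal witness

**Lemma S3.** *Suppose $0<\delta:=\Delta(V)\le1/10$. After a local symplectic change of coordinates, which is trivial if $\mathcal F=\mathrm{CL}$, there are real symmetric matrices $Z$, $W\ge I$ and $X=W-V$ such that:*

*(N1) $0\le Z\le I$ and $\|[Z,\Omega]\|_2\le\sqrt2$;*

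*(N2) if $\mathcal F=\mathrm{SEP}$, then $[Z_{jj},\Omega_j]=0$ for every party $j$;*

*(N3) $ZW=Z$, $\ \operatorname{Tr}[ZX]=\delta/2$, $\ |\operatorname{Tr}[Z^2X]|\le4\delta$, and $\|W^{-1/2}XW^{-1/2}\|_2\le3\delta$.*

*Proof.* Let $W$ and $2Z$ be optimisers of the two problems in (2). Then
$$\delta=g(2Z)\le2\operatorname{Tr}[ZX]\le\|X\|_V=\delta .$$
So $\operatorname{Tr}[ZX]=\delta/2$, and $W$ minimises $\operatorname{Tr}[Z\,\cdot\,]$ over $\mathcal V$. Lemma S1(c) gives $\|Z\|_W^*\le1$ and $\|X\|_W\le2\delta$.

For SEP, Williamson's theorem gives $W\ge SS^\intercal$ for a block-diagonal symplectic matrix $S$. Transform covariance matrices by $V\mapsto S^{-1}VS^{-\intercal}$ and witnesses by $Z\mapsto S^\intercal ZS$. This preserves $\mathcal V$ and the norms in (1), and it is implemented by local unitaries. We may therefore assume $W\ge I$. For CL this holds already.

Since $I\in\mathcal V$, minimality gives $\operatorname{Tr}[Z(W-I)]\le0$. Both factors are positive semidefinite, so $ZW=Z$. Consequently $\|Z\|_I^*=\|Z\|_W^*\le1$. As $\|[Z,\Omega]\|_2^2=2v_I(Z)^2$, this is (N1). The two inequalities in (N3) follow from Lemma S1(a,b) at $W$, using $ZWZ=Z^2$.

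For (N2), let $H=Z_{jj}+\Omega_jZ_{jj}\Omega_j$, extended by zero outside block $j$. This matrix is symmetric and anticommutes with $\Omega$. So $e^{sH}$ is a pure product covariance matrix for every real $s$. The function $\operatorname{Tr}[Ze^{sH}]$ is minimal at $s=0$. Hence $0=\operatorname{Tr}[ZH]=\frac12\|[Z_{jj},\Omega_j]\|_2^2$. ∎

We fix this $Z$, and write $q(r)=r^\intercal Zr$ and $e_T(r)=e^{-r^\intercal Tr}$.

### B. Gaussian test operators

Let $T=h(Z)$, where $h:[0,1]\to\mathbb C$ satisfies $|1-2h|\le1$ and $\operatorname{Re}h<1/2$. The first condition is equivalent to $\operatorname{Re}h\ge|h|^2$, and also to $\operatorname{Re}\frac h{1-h}\ge0$. Let $G_T$ be the operator with Weyl symbol
$$\det(I-T)^{-1/2}\,e_{T(I-T)^{-1}}(r).$$
Square roots are continued along $sT$ from $s=0$ to $s=1$. Gaussian integration gives
$$\langle r|G_T|r\rangle=e_T(r),\qquad\operatorname{Tr}[\rho(V)G_T]=\det\big(I+T(V-I)\big)^{-1/2}.\tag{S5}$$

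An operator is determined by its expectation values in coherent states. Comparing these gives two identities. First, if $G_{T_1}$ and $G_{T_2}$ are bounded, then
$$G_{(T_1+T_2)/2}=J^\dagger(G_{T_1}\otimes G_{T_2})J.\tag{S6}$$
Second, if $\operatorname{Re}h\ge2|h|^2$, then
$$G_T=\int\frac{dr}{(2\pi)^n}\,p_T(r)\,|r\rangle\langle r|,\qquad p_T=\det(I-2T)^{-1/2}\,e_{T(I-2T)^{-1}},\tag{S7}$$
and $|p_T|\le|\det(I-2T)|^{-1/2}$. For real $T$ we have $p_T>0$, so $G_T\ge0$.

Call $T=h(Z)$ *admissible* if $|1-2h|\le1$ and $|h|\le1/20$.

**Lemma S4 (Operator norms).**

*(a) For admissible $T$, the norm $\|G_T\|_\infty$ is bounded by a constant depending only on $n$.*

*(b) If $T=xZ^2+iyZ$ with $0<x\le1/100$ and $y\in[-2x,2x]$, then $T$ is admissible and $\|G_T\|_\infty\le1.1$.*

*Proof.* First suppose that $|1-2h|=1$ and $\operatorname{Re}h<1/2$. Then $T(I-T)^{-1}=iH$, with $H$ real symmetric and $\|H\|_\infty<1$. The multiplication rules for Weyl symbols give
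$$\hat{\mathbf R}\,G_T=S\,G_T\hat{\mathbf R},\qquad S=(I+\Omega H)(I-\Omega H)^{-1}.$$
The matrix $S$ is symplectic, and an operator commuting with all quadratures is a scalar. Thus $G_T$ is a scalar multiple of the Gaussian unitary associated with $S$, as is standard [20]. Its norm can be computed on the vacuum. By (S5) and (S3), whenever $2\|T\|_\infty<1$,
$$\|G_T\|_\infty=\|G_T|0\rangle\|=\det(I-B^\dagger B)^{-1/4},\qquad B=2u^\dagger T\bar u.\tag{S8}$$

Now let $T$ be admissible. We write it as the midpoint of two matrices of the preceding kind. Put
$$\theta=1-2h,\qquad D=\sqrt{1-|\theta|^2},\qquad\theta_\pm=\theta\pm iD\,\theta/|\theta|,\qquad T_\pm=\tfrac12\big(I-\theta_\pm(Z)\big).$$
Then $|\theta_\pm|=1$ and $T=(T_++T_-)/2$. Moreover $|1-\theta_\pm|\le0.1+\sqrt{0.19}<0.6$. So (S8) applies to $T_\pm$, with $\|B_\pm\|_\infty<0.6$. By (S6),
$$\|G_T\|_\infty\le\|G_{T_+}\|_\infty\|G_{T_-}\|_\infty ,$$
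which proves (a).

In case (b), $|h|\le3x$ and
$$\theta(z)=1-2xz^2-2iyz,\qquad1-|\theta(z)|^2=4z^2(x-y^2-x^2z^2)\ge0 .$$
Thus $T$ is admissible. On $[0,1]$ we have $|\theta|\ge0.98$ and $|\theta'|\le8x\le0.08$. Both $D$ and $|D'|$ are at most $2\sqrt x\le0.2$. Hence
$$|\theta_\pm'|\le|\theta'|+|D'|+D|\theta'|/|\theta|\le0.3 .$$
Comparing entries in an eigenbasis of $Z$ gives $\|[\theta_\pm(Z),\Omega]\|_2\le0.3\,\|[Z,\Omega]\|_2$. By (S2) and (N1),
$$\|B_\pm\|_2^2\le\|[T_\pm,\Omega]\|_2^2\le0.045 .$$
Since $\det(I-B^\dagger B)\ge1-\|B\|_2^2$, we obtain $\|G_T\|_\infty\le0.955^{-1/2}<1.1$. ∎

Let $\lambda_0=1/200$, and let $\mathcal Q=\{\tau+iy:\ 0\le\tau\le2,\ |y|\le1\}$ be the square centred at $1$. For $0<\lambda\le\lambda_0$ and $\zeta\in\mathcal Q$, the function $h(z)=\lambda(z^2+\zeta z)$ satisfies
$$|h|\le4\lambda,\qquad|h|^2\le4\lambda\operatorname{Re}h.\tag{S9}$$
So $h(Z)$ is admissible, and we may define
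$$M_\lambda(\zeta)=G_{\lambda Z^2}-G_{\lambda(Z^2+\zeta Z)}.$$
On the left side of the square, Lemma S4(b) gives
$$\|M_\lambda(iy)\|_\infty\le2.2\qquad(|y|\le1).\tag{S10}$$

### C. An inequality for all free states

**Proposition S5.** *For every $\sigma\in\mathcal F$, $0<\lambda\le\lambda_0$ and $\zeta\in\mathcal Q$,*
$$\operatorname{Tr}[\sigma M_\lambda(1)]\ge0,\qquad|\operatorname{Tr}[\sigma M_\lambda(\zeta)]|\le75\operatorname{Tr}[\sigma M_{\lambda/2}(1)].$$

The proof needs two lemmas. Let $\mathcal E$ be the space of finite linear combinations of coherent states. For SEP, let $\mathcal P$ be the set of product vectors whose factors are such combinations. For CL, let $\mathcal P$ be the set of multiples of coherent states. In both cases, $\mathcal F$ is the closed convex hull of the states defined by unit vectors in $\mathcal P$.

Coherent states are linearly independent. So each entire function $\varphi$ on $\mathbb C^{2n}$ defines a sesquilinear form on $\mathcal E$ by
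$$\langle\alpha,\beta\rangle_\varphi=\varphi(\bar u\bar\alpha+u\beta)\,\langle\alpha|\beta\rangle .$$
This is the normally ordered quantisation of $\varphi$. For $\varphi=e_T$ it is the form of $G_T$. We write
$$\langle\varphi\rangle_\psi=\langle\psi,\psi\rangle_\varphi,\qquad\|\varphi\|_{\mathcal P}=\sup\big\{|\langle\chi,\chi'\rangle_\varphi|:\ \chi,\chi'\in\mathcal P,\ \|\chi\|=\|\chi'\|=1\big\}.$$
Matrix elements on $\mathcal E$ are finite sums, so no domain questions arise.

**Lemma S6 (The witness dominates its multiples).** *For $\psi\in\mathcal P$ we have $\langle q\rangle_\psi\ge0$. For every entire $\varphi$ with $\|\varphi\|_{\mathcal P}<\infty$,*
$$|\langle q\varphi\rangle_\psi|\le8\,\|\varphi\|_{\mathcal P}\,\langle q\rangle_\psi .$$

*Proof.* For a coherent state, $\langle q\varphi\rangle=q(r)\varphi(r)$ with $q(r)\ge0$. This settles CL.

For SEP, let $\psi=\bigotimes_j\psi_j$ with unit factors. Write $Z=\sum_l\ell_l\ell_l^\intercal$ with real vectors $\ell_l$. Define
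$$\hat b=\hat a-\langle\psi|\hat a|\psi\rangle,\qquad\mu_l=\ell_l^\intercal\langle\psi|\hat{\mathbf R}|\psi\rangle,\qquad A_l=\ell_l^\intercal u\,\hat b=\sum_jA_{lj},$$
where $A_{lj}$ acts on party $j$. The definition of the form gives
$$\langle\chi,\chi'\rangle_{(\ell_l^\intercal r)\varphi}=\mu_l\langle\chi,\chi'\rangle_\varphi+\langle A_l\chi,\chi'\rangle_\varphi+\langle\chi,A_l\chi'\rangle_\varphi.\tag{S11}$$
By (N2) and (S2), $u_j^\intercal Z_{jj}u_j=0$. Therefore
$$\sum_lA_{lj}^2=\hat b_j^\intercal u_j^\intercal Z_{jj}u_j\hat b_j=0\qquad\text{for every }j.\tag{S12}$$

Consider the product vectors
$$\Psi_l(z)=\bigotimes_j(\psi_j+zA_{lj}\psi_j)=\psi+z\,\xi_l+z^2\,\xi_l'+\cdots\ \in\mathcal P .$$
Here $\xi_l=A_l\psi$, and (S12) gives $\sum_lA_l^2\psi=2\sum_l\xi_l'$. Applying (S11) twice yields
$$\langle q\varphi\rangle_\psi=\sum_l\Big[\mu_l^2\langle\psi,\psi\rangle_\varphi+2\mu_l\big(\langle\xi_l,\psi\rangle_\varphi+\langle\psi,\xi_l\rangle_\varphi\big)+2\langle\xi_l,\xi_l\rangle_\varphi+2\big(\langle\xi_l',\psi\rangle_\varphi+\langle\psi,\xi_l'\rangle_\varphi\big)\Big].\tag{S13}$$

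By centring, $A_{lj}\psi_j\perp\psi_j$. Put $\beta_l^2=\sum_j\|A_{lj}\psi_j\|^2$. Taking $\varphi=1$ in (S13) gives
$$\langle q\rangle_\psi=\sum_l(\mu_l^2+2\beta_l^2)\ge0 .$$
The same orthogonality gives $\|\Psi_l(z)\|^2\le e^{|z|^2\beta_l^2}$. If $\beta_l=0$, then $\xi_l=\xi_l'=0$. Otherwise, apply Cauchy's formula on the circle $|z|=1/\beta_l$. It expresses $\xi_l$ and $\xi_l'$ as averages of vectors in $\mathcal P$ of norm at most $\sqrt e\,\beta_l$ and $\sqrt e\,\beta_l^2$, respectively. The $l$th summand of (S13) therefore has modulus at most
$$\|\varphi\|_{\mathcal P}\big(\mu_l^2+4\sqrt e\,|\mu_l|\beta_l+(2e+4\sqrt e)\beta_l^2\big)\le8\|\varphi\|_{\mathcal P}(\mu_l^2+2\beta_l^2).\qquad∎$$

The right-hand side of Lemma S6 is unbounded over free states. The next lemma inserts a Gaussian damping factor on both sides.

**Lemma S7 (Filtering).** *Let $T=h(Z)$ be real, with $0\le h\le1/40$, and let $\psi\in\mathcal P$. Then $\langle q\,e_T\rangle_\psi\ge0$. If $T_1$ is admissible and $0\le t\le1/20$, then*
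$$\big|\langle q\,e_{T+(T_1+tZ)/4}\rangle_\psi\big|\le8\,\|G_{T_1}\|_\infty\,\langle q\,e_T\rangle_\psi .$$

*Proof.* Let $\Lambda_r=(\mathbb 1\otimes\langle r|)J$, so that $\Lambda_r|\alpha\rangle=\langle r|\alpha/\sqrt2\rangle\,|\alpha/\sqrt2\rangle$. This product operator maps $\mathcal P$ into $\mathcal P$. For every entire $\varphi$,
$$\langle e_T\,\varphi\rangle_\psi=\int\frac{dr}{(2\pi)^n}\,p_{2T}(r)\,\big\langle\varphi(\sqrt2\,\cdot)\big\rangle_{\Lambda_r\psi}.\tag{S14}$$
Indeed, by sesquilinearity it suffices to check the corresponding identity between two coherent states. There it follows from (S7) applied to $G_{2T}$.

Since $p_{2T}>0$, we can apply Lemma S6 under the integral. This gives
$$\langle q\,e_T\rangle_\psi\ge0,\qquad|\langle q\,e_{T+T'}\rangle_\psi|\le8\,\|e_{2T'}\|_{\mathcal P}\,\langle q\,e_T\rangle_\psi .$$
It remains to bound $\|e_{2T'}\|_{\mathcal P}$ for $2T'=(T_1+tZ)/2$.

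Let $\chi,\chi'\in\mathcal P$ be unit vectors. For $0\le s\le1/40$, the first inequality gives $\frac d{ds}\langle e_{sZ}\rangle_\chi=-\langle q\,e_{sZ}\rangle_\chi\le0$. Hence, by (S6),
$$\|(\mathbb 1\otimes G_{tZ}^{1/2})J\chi\|^2=\langle e_{tZ/2}\rangle_\chi\le1,$$
and likewise for $\chi'$. Using (S6) once more,
$$|\langle\chi|G_{2T'}|\chi'\rangle|=|\langle J\chi|G_{T_1}\otimes G_{tZ}|J\chi'\rangle|\le\|G_{T_1}\|_\infty .\qquad∎$$

*Proof of Proposition S5.* The operators involved are bounded, so the two inequalities define a closed convex set of states. It suffices to treat a unit vector $\psi\in\mathcal P$.

The function $f_\lambda(\zeta)=\langle\psi|M_\lambda(\zeta)|\psi\rangle$ extends to an entire function, with
$$f_\lambda(0)=0,\qquad f_\lambda'(\zeta)=\lambda\,\langle q\,e_{\lambda(Z^2+\zeta Z)}\rangle_\psi .$$
By Lemma S7, $f_\lambda'\ge0$ on $[0,1]$. This gives the first inequality.

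For $\zeta=\tau+iy\in\mathcal Q$, choose
$$T=\tfrac\lambda2\big(Z^2+\tfrac\tau2Z\big),\qquad T_1=2\lambda Z^2+4i\lambda yZ,\qquad t=3\lambda\tau .$$
Then $T+(T_1+tZ)/4=\lambda(Z^2+\zeta Z)$, and Lemma S4(b) gives $\|G_{T_1}\|_\infty\le1.1$. By Lemma S7,
$$|f_\lambda'(\tau+iy)|\le8.8\,\lambda\,\langle q\,e_T\rangle_\psi=17.6\,f_{\lambda/2}'(\tau/2).$$
Integrate along the segment from $0$ to $2+iy$, and then horizontally to $\zeta$. On the first segment, arc length is at most $\frac{\sqrt5}2\,d\tau$. Hence
$$|f_\lambda(\zeta)|\le17.6\Big(\frac{\sqrt5}2+1\Big)\int_0^2f_{\lambda/2}'(\tau/2)\,d\tau\le75\,f_{\lambda/2}(1).\qquad∎$$

### D. Expectation values in the Gaussian state

**Lemma S8.** *For $0<\lambda\le\lambda_0$ and $\zeta\in\mathcal Q$,*
$$\big|\operatorname{Tr}[\rho(V)M_\lambda(\zeta)]+\tfrac14\lambda\delta\zeta\big|\le\tfrac18\lambda\delta .$$

*Proof.* Let $T=\lambda(Z^2+\zeta Z)$ and $\tilde X=W^{-1/2}XW^{-1/2}$. Since $ZW=Z$, we have $T(V-I)=-TX$ and $T=W^{-1/2}TW^{-1/2}$. By (S5),
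$$\operatorname{Tr}[\rho(V)G_T]=\det(I-T\tilde X)^{-1/2}.$$
Property (N3) and Eq. (S9) give
$$|\operatorname{Tr}[T\tilde X]|=|\operatorname{Tr}[TX]|\le6\lambda\delta,\qquad\|T\tilde X\|_2\le12\lambda\delta .$$
Also $\lambda\delta\le1/2000$. Expand the logarithm of the determinant, using $|\operatorname{Tr}A^p|\le\|A\|_2^p$ for $p\ge2$. This shows that $\operatorname{Tr}[\rho(V)G_T]=e^\kappa$, where
$$|\kappa-\tfrac12\operatorname{Tr}[TX]|\le72\lambda^2\delta^2,\qquad|\kappa|\le4\lambda\delta .$$
As $|e^\kappa-1-\kappa|\le|\kappa|^2$, we obtain
$$\big|\operatorname{Tr}[\rho(V)G_T]-1-\tfrac12\operatorname{Tr}[TX]\big|\le88\lambda^2\delta^2\le\lambda\delta/16 .$$
Subtract this estimate from the same estimate at $\zeta=0$, and use $\operatorname{Tr}[ZX]=\delta/2$. ∎

### E. Proof of the lower bound in Theorem 3

Assume first that $0<\delta=\Delta(V)\le1/10$, and pass to the normal form of Lemma S3. Fix $\sigma\in\mathcal F$ and put
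$$\varepsilon=\tfrac12\|\sigma-\rho(V)\|_1,\qquad F_\lambda(\zeta)=\operatorname{Tr}\big[(\sigma-\rho(V))M_\lambda(\zeta)\big],\qquad b=\sup_{0<\lambda\le\lambda_0}F_\lambda(1).$$
By Lemma S4(a), the operators $M_\lambda(\zeta)$ are uniformly bounded, so $b<\infty$. Their matrix elements on $\mathcal E$ are entire in $\zeta$. Approximating $\sigma-\rho(V)$ in trace norm by finite-rank operators built from $\mathcal E$ shows that $F_\lambda$ is continuous on $\mathcal Q$ and holomorphic in its interior.

Lemma S8 and Proposition S5 give
$$F_\lambda(1)\ge\operatorname{Tr}[\sigma M_\lambda(1)]+\lambda\delta/8\ge\lambda\delta/8.\tag{S15}$$
On the whole square,
$$|F_\lambda(\zeta)|\overset{\text{(i)}}\le75\operatorname{Tr}[\sigma M_{\lambda/2}(1)]+\lambda\delta\overset{\text{(ii)}}\le75\,F_{\lambda/2}(1)\le75\,b.\tag{S16}$$
Step (i) uses Proposition S5 and Lemma S8. Step (ii) is (S15) at $\lambda/2$. On the left side of the square, (S10) gives
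$$|F_\lambda(iy)|\le5\varepsilon.\tag{S17}$$

We now use the classical rotation argument for the two-constants theorem. At each boundary point of $\mathcal Q$, at least one factor of
$$\prod_{p=0}^3F_\lambda\big(1+i^p(\zeta-1)\big)$$
is evaluated on the left side. The maximum principle at $\zeta=1$ therefore gives
$$F_\lambda(1)^4\le5\varepsilon\,(75b)^3 .$$
Taking the supremum over $\lambda$, and using $0<b<\infty$, we obtain $b\le5\cdot75^3\,\varepsilon$. Then (S15) at $\lambda_0$ yields
$$\delta\le1600\,b\le4\cdot10^9\,\varepsilon .$$

Finally, suppose that $\Delta(V)>1/10$. The norms in (1) depend continuously on $V$, so $s\mapsto\Delta(V+sI)$ is continuous. It vanishes at $s=1$. Choose $s$ with $\Delta(V+sI)=1/10$. The noise channel preserves $\mathcal F$ and does not increase trace distance. So $\rho(V)$ is at least as far from $\mathcal F$ as $\rho(V+sI)$, to which the first case applies. The case $\Delta(V)=0$ is trivial. This proves the theorem with $c=10^{-11}$. ∎

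## IV. Gaussian measurements

*Proof of Theorem 4.* Suppose that $0<\delta:=\Delta_2(V)\le1/10$. Repeat the proof of Lemma S3 with the norm $\|V^{-1/2}XV^{-1/2}\|_2$ and its dual $\|V^{1/2}ZV^{1/2}\|_2$. The derivations of $Z\ge0$, $ZW=Z$, $\operatorname{Tr}[ZX]=\delta/2$ and (N2) are unchanged. Since $0.9V\le W\le1.1V$, we now have
$$\|Z\|_2=\|W^{1/2}ZW^{1/2}\|_2\le0.55,\qquad\|W^{-1/2}XW^{-1/2}\|_2\le\delta/0.9 .$$
These bounds imply (N1) and the rest of (N3). All estimates of Section III therefore apply.

The trace distance entered that section only through (S17). For $T=\lambda(Z^2+iyZ)$, Eq. (S9) allows us to use (S7), and
$$|p_T|\le(1-2\lambda\operatorname{Tr}Z^2)^{-1/2}\le1.1 .$$
So (S17) remains true when $\varepsilon$ is the total variation distance between the heterodyne distributions of $\rho(V)$ and $\sigma$, in the coordinates of the normal form. These coordinates do not depend on $\sigma$. This proves the lower bound for $\Delta_2(V)\le1/10$. For larger $\Delta_2(V)$, add noise as before. Its only effect on the measurement is to add independent classical noise to the outcome.

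For the converse, let $W$ attain $\Delta_2(V)$. A measurement with non-negative Wigner functions acts on a Gaussian state as a classical channel applied to a sample of its Wigner distribution (see [8]). By [16], the total variation distance between the centred normal distributions with covariances $V/2$ and $W/2$ is at most $\frac32\|V^{-1/2}(W-V)V^{-1/2}\|_2$. ∎

The first inequality in (3) is Lemma S1(a). For the second, use the notation of that lemma and note that $\|\tilde\Omega\|_\infty=1/\nu$. Then $v_V(Z)^2\ge(1-\nu^{-2})\|\tilde Z\|_2^2$ and $\|\tilde Z\|_\infty\ge\|\tilde Z\|_2/\sqrt{2n}$. The claim follows by duality.

## V. Proofs of the applications

### A. Sample complexity of certification

*Proof of Theorem 6.* Apply the definitions to $V^{\oplus N}$, with each party holding its share of all copies. Permuting the copies, or changing the sign of all quadratures of one copy, preserves $V^{\oplus N}$, $\Omega$ and $\mathcal V$. Averaging over these symmetries, we may take the optimisers in (2) to be of the form $W^{\oplus N}$ and $Z^{\oplus N}$. Hence
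$$\Delta_N:=\Delta(V^{\oplus N})=\max_{Z\ge0,\ Z\neq0}\frac{N\,g(Z)}{\max\{\|V^{1/2}ZV^{1/2}\|_\infty,\ \sqrt N\,v_V(Z)\}}.$$
In particular, $\Delta_{pN}\ge\sqrt p\,\Delta_N$ for every integer $p\ge1$. Let $N_0$ be the least $N$ with $\Delta_N\ge1$. It has the order stated in the theorem.

By Theorem 3 and the Hahn–Banach theorem, there is a test on $N_0$ copies whose acceptance probability on $\rho^{\otimes N_0}$ exceeds that on every free state by at least $c$. Repeating it on $O(c^{-2})$ independent blocks solves Problem 5.

Conversely, a solution with $N$ copies distinguishes $\rho^{\otimes N}$ from $\rho(W)^{\otimes N}$. Proposition S2 then gives $1/3\le10\Delta_N$. Therefore $\Delta_{900N}\ge1$, and $N\ge N_0/900$.

The same averaging gives $\Delta_2(V^{\oplus N})=\sqrt N\,\Delta_2(V)$. The second claim follows by the same two arguments, using Theorem 4. ∎

### B. Gaussian channels

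*Proof of Theorem 7.* Send one half of a two-mode squeezed vacuum with squeezing $s$ into each input mode. Let $V_s$ be the covariance matrix of the reference $A$ and the output $B$. Put $\Sigma=\bigoplus\operatorname{diag}(1,-1)$ and $L=(-K\Sigma\ \ \ I)$. Then
$$L\Omega L^\intercal=\omega,\qquad LV_sL^\intercal=Y+2e^{-2s}KK^\intercal=:Y_s .$$
It follows that $\|L^\intercal ZL\|_{V_s}^*=\|Z\|_{Y_s,\omega}^*$. By duality, $\|LXL^\intercal\|_{Y_s,\omega}\le\|X\|_{V_s}$.

If $W\ge\gamma_A\oplus\gamma_B$, then $LWL^\intercal\ge\gamma_B+K\Sigma\gamma_A\Sigma K^\intercal$, so $LWL^\intercal\in\mathcal V_K$. Thus
$$\Delta(V_s)\ge\Delta(K,Y_s)\xrightarrow{\ s\to\infty\ }\Delta(K,Y).\tag{S18}$$
An entanglement-breaking channel maps the same input to a separable state. The lower bound now follows from Theorem 3.

For the upper bound, let $Y'$ attain $\Delta(K,Y)$, and put $V_s'=V_s+0\oplus(Y'-Y)$. The uncertainty relation for the input state gives
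$$V_s+i\Omega\ge0\oplus(Y+i\omega).$$
Both terms in (1) are monotone in $V+i\Omega$, since $v_V(Z)^2=\operatorname{Tr}[Z(V+i\Omega)Z(V-i\Omega)]$. Hence $\|Z\|_{V_s}^*\ge\|Z_{BB}\|_{Y,\omega}^*$, and so $\|V_s'-V_s\|_{V_s}\le\Delta(K,Y)$.

Now use teleportation [19]: measure the commuting quadratures $\hat{\mathbf R}_{\rm in}-\Sigma\hat{\mathbf R}_A$, and displace $B$ by $K$ times the outcome. With a resource state $\rho(U)$ on $AB$, this implements $\Phi_{K,LUL^\intercal}$. Put $Y_s'=LV_s'L^\intercal$. Data processing and Proposition S2 give
$$\tfrac12\|\Phi_{K,Y_s}-\Phi_{K,Y_s'}\|_\diamond\le\tfrac12\|\rho(V_s)-\rho(V_s')\|_1\le10\,\Delta(K,Y).$$
As $s\to\infty$, the two channels converge to $\Phi_{K,Y}$ and $\Phi_{K,Y'}$ on every fixed input, including inputs with a reference system. The bound passes to the limit. ∎

*Thermal attenuators.* Here $K=\sqrt\eta\,I$, $Y=(1-\eta+2\bar n)I$ and $\omega=(1-\eta)\Omega$. Averaging over passive transformations of the $m$ modes reduces both $Y'$ and $Z$ to multiples of the identity. The smallest such $Y'$ in $\mathcal V_K$ is $(1+\eta)I$. Moreover,
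$$\|I\|_{Y,\omega}^*=\max\Big\{1-\eta+2\bar n,\ \sqrt{8m\bar n(1-\eta+\bar n)}\Big\}.$$
This proves (4).

Now set $\bar n=0$. By (S18) and Theorem 3, for large $s$ the $2m$-mode state $\rho(V_s)$ has distance at least $c\min\{1,m\eta\}$ from SEP. For $\eta=1/t$ it is $t$-extendible [10]. So the de Finetti bound $\min\{1,n/t\}$ is attained up to a constant.

Finally, $V_s\ge0\oplus Y$ gives $\Delta_2(V_s)\le2\eta\sqrt{2m}/(1-\eta)$. With $\eta=1/m$ and $m\ge2$, the state is at constant trace distance from every separable state. Yet Gaussian measurements distinguish it from one particular separable state with bias only $O(m^{-1/2})$. The factor $\sqrt n$ in (3) is therefore necessary.
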